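# Exact failure probabilities and optimal stopping and restarting for hesitant adaptive search with power-law improvement

Claude

*Autonomous unpublished manuscript*

**Abstract** A multistart method must decide when to abandon a run and when to terminate. Zabinsky, Bulger and Khompatraporn base these decisions on a model called HASPLID, with parameters $\alpha$ and $\lambda$, and on the probability that runs with prescribed numbers of records all miss the best $\epsilon$-quantile. We find the exact conditional failure probability of this model under every strategy driven by record times. For known $\alpha,\lambda>0$, we then determine exactly the least expected number of evaluations that guarantees failure probability at most $\delta$, in the worst case over continuous range distributions. The minimum is over all strategies, including those that compare function values across runs. Finally, we give a rule that does not use $\lambda$ and is valid for every search that improves with conditional probability at least $\epsilon^\alpha$ outside the target. On HASPLID with $\lambda\ge\alpha$ and $\epsilon^\alpha,\delta\le1/2$, its expected cost is within an absolute constant factor of the optimum. A multistart version remains valid when runs can be trapped, given a lower bound on the chance that a run is not.

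**Keywords** Stopping criteria · Multistart · Hesitant adaptive search · Records

## 1 Introduction

A stochastic search for a global minimum rarely knows that it has succeeded. It sees a sequence of improvements, separated by growing delays, and from these it must decide whether to continue, restart or terminate. One would like these decisions to carry a stated confidence and to use as few function evaluations as possible.

Boender and Rinnooy Kan [3] and Betrò and Schoen [2] gave Bayesian termination rules for multistart methods in which every local search is completed. Luby et al. [9] found optimal restart schedules for algorithms that recognize their own success. Kontoyiannis and Meyn [7] studied the work that restarted Langevin dynamics needs for a given confidence. Bae [1] showed that a static division of effort among problem instances, with separate stopping on each, is essentially minimax when restart outcomes have a law known up to location.

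The work closest to ours is that of Zabinsky, Bulger and Khompatraporn [17]. Building on pure and hesitant adaptive search [4,16,18], they modeled a run by Hesitant Adaptive Search with Power-Law Improvement Distribution (HASPLID). Their analysis culminates in the formula [17, Proposition 7]

$$p_{\rm FAIL}=\prod_{r=1}^R G(j_r,-\lambda\ln\epsilon),\qquad G(j,x)=1-e^{-x}\sum_{s<j}\frac{x^s}{s!},\tag{1}$$

for the probability that $R$ runs with $j_1,\dots,j_R$ records all miss the target. Their Dynamic Multistart Sequential Search (DMSS) terminates once an estimate of (1) is at most $\delta$. Rele et al. [12] revised the restart rule of DMSS and kept this test.

Three questions remain. Formula (1) is correct for record counts fixed in advance, but what is the failure probability when they are not? What is the best strategy, and does it compare function values across runs, as the conclusion of [17] suggests? What can be guaranteed when $\lambda$ is unknown or the power law is wrong?

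In this paper, we first replace (1) by a formula that is exact for every strategy driven by record times (Proposition 2). The difference matters: with runs of length two, the test based on (1) can fail with probability arbitrarily close to one. Our main result, Proposition 6, gives the exact minimax cost over all strategies when $\alpha$ and $\lambda$ are known and the range distribution is not. An optimal strategy never restarts if $\lambda\ge\alpha$, and restarts at every evaluation if $\lambda\le\alpha$. In this setting, therefore, comparisons across runs bring no gain.

For the third question we introduce Certified Multistart Sequential Search (CMSS). Its guarantee needs no assumption on the sizes of improvements. For $\lambda\ge\alpha$ and $\epsilon^\alpha\le1/2$, we bound its cost on HASPLID and prove lower bounds for all strategies with the same guarantee.

Sections 2 and 3 define the problem, the model and the strategies. Section 4 derives the failure probability and the optimum. Section 5 presents CMSS, and Sect. 6 analyzes its cost.

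## 2 Optimization problem

We minimize a measurable function $f$ on a probability space $(S,\mathcal S,\mu)$. Its range distribution $\rho=\mu\circ f^{-1}$ is unknown, and its distribution function $p$ is assumed continuous. For $\epsilon\in(0,1)$, the *target* is $\{x:p(f(x))\le\epsilon\}$.

Fix a failure tolerance $\delta\in(0,1)$ and parameters $\alpha\in(0,1]$ and $\lambda>0$. Write

$$\zeta=\lambda/\alpha,\qquad \eta=\epsilon^\alpha,\qquad L=\ln(1/\delta),\qquad m=\zeta(1-\eta)/\eta .$$

The *level* of a value $y$ is $p(y)^\alpha$, so the target consists of the points with level at most $\eta$. In the experiments of [17], $\alpha=1/d$ in dimension $d$, and $\eta$ is $0.01$ or $0.005$. With that calibration, $\zeta=\lambda d$.

The value at level $u$ is $\varphi(u)=p^{-1}(u^{1/\alpha})$, where $p^{-1}$ is the quantile function. Conversely, let $\varphi:(0,1)\to\mathbb R$ be strictly increasing and let $V$ be uniform on $(0,1)$. Then the law of $\varphi(V^\alpha)$ is a continuous range distribution under which $\varphi(u)$ has level $u$.

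## 3 Strategies for hesitant adaptive search

In terms of levels, a run of HASPLID$(\alpha,\lambda;\rho)$ evolves as follows. From level $u$, it stays at $u$ with probability $1-u$. Otherwise it obtains a *record*, whose level has density $\zeta v^{\zeta-1}u^{-\zeta}$ on $0<v<u$. The first evaluation of a run is a step from $u=1$, and so is always a record. Runs are independent.

A *strategy* observes values, but not levels. At each time $t=0,1,\dots$ it terminates, opens a new run, or advances any existing run by one iteration. The last two actions cost one evaluation each. Its choice may depend measurably on all values seen so far and on an independent random seed.

Let $\tau$ be the total number of evaluations, and let $W_t$ be the lowest level after $t$ evaluations, with $W_0=1$. *Failure* is the event $\{\tau<\infty,\ W_\tau>\eta\}$. A strategy is *$\delta$-correct* if, for the given $\alpha$ and $\lambda$, it fails on HASPLID$(\alpha,\lambda;\rho)$ with probability at most $\delta$ for every continuous $\rho$.

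The *record history* lists the actions taken and which of them produced records. The *rank history* also gives the order of all record values, across all runs. A *record strategy* uses only its seed and the record history, and a *rank strategy* uses only its seed and the rank history. DMSS is a record strategy.

## 4 Behavior of HASPLID under adaptive strategies

All results of this section concern HASPLID. We begin with the joint law of the rank history and the unobserved levels.

**Proposition 1** *Let $h$ be a rank history of $t\ge1$ evaluations, with $J$ records numbered from best to worst. Let $w_i$ count the unsuccessful iterations made from record $i$, and let $A$ be the set of records that are currently best in their runs. Under a rank strategy, the history $h$ occurs with record levels $0<u_1<\dots<u_J<1$ according to the density*

$$c(h)\,\zeta^J\prod_{i=1}^J(1-u_i)^{w_i}\prod_{i\in A}u_i^{\zeta-1},\tag{2}$$

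*where $c(h)$ depends only on $h$ and the strategy. Given $h$, the next action is independent of the levels.*

*Proof* An unsuccessful iteration at $u$ contributes the factor $1-u$. A move from $u$ to $v$ contributes $u\cdot\zeta v^{\zeta-1}u^{-\zeta}=\zeta(v/u)^{\zeta-1}$, and these ratios telescope along each run. The factor $c(h)$ is the probability, over the seed, that the strategy takes the actions in $h$ when shown the outcomes in $h$. Specifying one more action changes only this factor. □

Note that $1\in A$ and $\sum_iw_i=t-J$. For $z>0$ and $k\ge1$, define

$$Q_z(k)=P[\mathrm{Beta}(z,k)>\eta]=1-\eta^z\sum_{s=0}^{k-1}\binom{z+s-1}{s}(1-\eta)^s,$$

and put $Q_z(0)=1$.

**Proposition 2** *Under a record strategy, condition on the record history at a fixed time or at termination. Suppose that it has $R$ runs, of lengths $k_1,\dots,k_R$. Then the current levels of the runs are independent, with laws $\mathrm{Beta}(\zeta,k_r)$. In particular, the conditional probability that the target has been missed is*

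$$\prod_{r=1}^RQ_\zeta(k_r).\tag{3}$$

*Proof* Sum (2) over the rank histories compatible with the record history. The factor $c(h)$ is common to them, so the sum removes the order constraints between runs.

Consider a run with $j$ records, length $k$ and current level $u$. Integrate out its $j-1$ earlier levels with the substitution $1-u_i=(1-u)x_i$. The new domain does not depend on $u$, and the total power of $1-u$ is $(k-j)+(j-1)=k-1$. The record history and the current levels therefore have joint density

$$c'\prod_{r=1}^R\zeta^{j_r}u_r^{\zeta-1}(1-u_r)^{k_r-1},\tag{4}$$

where $c'$ depends on neither $\zeta$ nor the levels. A decision to terminate changes only $c'$. □

For one run of fixed length, the beta law is implicit in [17, Proposition 4]. It is also the classical law of the undiscovered mass in Ewens sampling; see [6,11]. Taking its mean shows that the record indicators of a run are independent, and that evaluation $k+1$ is a record with probability

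$$b_k=\zeta/(\zeta+k).\tag{5}$$

Formula (1) is the average of (3) under the particular strategy that stops run $r$ at its $j_r$th record. Once the run lengths and $\zeta$ are known, the record counts say nothing further about failure.

The next proposition compares the resulting termination tests. Part (b) uses the mixture method of Robbins [13]. Let $\ell(z)=\prod_rz^{j_r}B(z,k_r)$, where $B$ is the beta function.

**Proposition 3**

(a) *A record strategy that terminates only when (3) is at most $\delta$ is $\delta$-correct.*

(b) *Let $\Pi$ be a probability measure on $(0,\infty)$. A record strategy that terminates only when*

$$\sup_{z>0}\ \ell(z)\prod_rQ_z(k_r)\le\delta\int\ell(z)\,\mathrm d\Pi(z)$$

*is $\delta$-correct for all $\lambda>0$ simultaneously.*

(c) *Consider the strategy that makes runs of length two until (1), evaluated at the true $\lambda$, is at most $\delta$. For fixed $\alpha,\lambda,\delta$, its failure probability tends to one as $\epsilon\to0$.*

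*Proof* Part (a) follows from Proposition 2.

For (b), formula (4) shows that termination at a given record history has probability $c'\ell(z)$ when the parameter is $z$. Failure at that history therefore has probability $c'\ell(\zeta)\prod_rQ_\zeta(k_r)\le\delta\int c'\ell(z)\,\mathrm d\Pi(z)$. Summing over histories gives at most $\delta$.

For (c), put $x=\zeta\ln(1/\eta)$. A run has two records with probability $\zeta/(1+\zeta)$, and then multiplies (1) by $1-\eta^\zeta(1+x)$. The expected number of runs is thus at most

$$\frac{1+\zeta}{\zeta}\left(1+\frac{L}{\eta^\zeta(1+x)}\right).$$

Each run that is opened reaches the target with probability $1-Q_\zeta(2)\le(1+\zeta)\eta^\zeta$. So the probability of success is at most $(1+\zeta)^2\zeta^{-1}\bigl(\eta^\zeta+L/(1+x)\bigr)$, which tends to zero. □

Part (c) concerns the test (1) with fixed run lengths. It makes no claim about the particular restart rule of DMSS.

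A strategy that compares runs has more information, and might hope to terminate early after a favorable ordering. We now show that no ordering is favorable enough. Define

$$Q^*(t)=\begin{cases}Q_\zeta(t),&\zeta\ge1,\\(1-\eta^\zeta)^t,&\zeta\le1.\end{cases}$$

These are the failure probabilities of one run of length $t$ and of $t$ runs of length one, respectively.

**Proposition 4** *Under a rank strategy, every rank history $h$ of $t$ evaluations that has positive probability satisfies*

$$P[W_t>\eta\mid h]\ge Q^*(t).$$

*If $\zeta\ge1$, then also $E[W_t\mid h]\ge\zeta/(\zeta+t)$.*

*Proof* The case $t=0$ is trivial. Otherwise $W_t=u_1$. We use the fact that multiplying a density by a nondecreasing function, and normalizing, makes the law stochastically larger.

Let $\zeta\ge1$. In (2), substitute $1-u_i=(1-u_1)x_i$ for $i\ge2$. The conditional density of $u_1$ is proportional to

$$u_1^{\zeta-1}(1-u_1)^{t-1}\int_{1>x_2>\dots>x_J>0}\ \prod_{i\ge2}x_i^{w_i}\prod_{i\in A\setminus\{1\}}\bigl(1-(1-u_1)x_i\bigr)^{\zeta-1}\,\mathrm dx .$$

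The integral is nondecreasing in $u_1$. Hence the conditional law of $W_t$ dominates $\mathrm{Beta}(\zeta,t)$, which gives both claims.

Let $\zeta\le1$, and put $v_i=u_i^\zeta$. The density of the $v_i$ is proportional to

$$\prod_i(1-v_i)^{w_i}\ \prod_i\left(\frac{1-v_i^{1/\zeta}}{1-v_i}\right)^{w_i}\ \prod_{i\notin A}v_i^{1/\zeta-1}.$$

The last two products are nondecreasing in each coordinate, because $v^{1/\zeta}$ is convex and $1/\zeta\ge1$. The same substitution shows that the density of $v_1$ is $(1-v_1)^{t-1}$ times a nondecreasing function. Thus $P[v_1>\eta^\zeta\mid h]\ge(1-\eta^\zeta)^t$. □

To cover strategies that use numerical values, we adapt the Ramsey argument of Moran et al. [10]; see Gravin et al. [5] for online problems. We need a version with continuous range distributions that applies to other searches as well.

Say that a mechanism generating levels *has densities* if the following holds for every rank history $h$. When the actions of $h$ are imposed, the outcomes of $h$ occur with ordered record levels in a Borel set $D$ with probability $\int_Dg_h$, for some integrable $g_h$. HASPLID has densities, by Proposition 1.

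**Proposition 5** *Fix a strategy and an integer $n$. There are a rank strategy and a sequence of continuous range distributions $\rho_N$ with the following property. Take any mechanism with densities, any rank history $h$ of at most $n$ evaluations, any action $a$ and any Borel set $D$. The probability that $h$ occurs with levels in $D$ and is followed by $a$, under the given strategy and $\rho_N$, converges to the same probability under the rank strategy.*

*Proof* Suppose $h$ has $J$ records. For $y_1<\dots<y_J$, let $c(h,a;y)$ be the probability, over the seed, that the strategy takes the actions of $h$ and then $a$, when shown these record values as $h$ prescribes. For positive integers $s_1<\dots<s_J$, let $\bar c(h,a;s)$ be its average over $\prod_i(s_i,s_i+1]$.

Ramsey's theorem states that, for any finite coloring of the $J$-subsets of an infinite set, some infinite subset has all its $J$-subsets of one color. Apply it successively to the finitely many colorings $\lfloor N\bar c(h,a;\cdot)\rfloor$. We obtain integers $s_1<\dots<s_N$ on which each $\bar c(h,a;\cdot)$ varies by at most $1/N$. Pass to a subsequence along which these nearly constant values converge to numbers $c(h,a)$.

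Let $\varphi_N$ map $((i-1)/N,i/N]$ affinely and increasingly onto $(s_i,s_i+1]$, and let $\rho_N$ be the corresponding range distribution from Sect. 2. For every integrable $g$ on the ordered simplex,

$$\int c(h,a;\varphi_N(u))\,g(u)\,\mathrm du\longrightarrow c(h,a)\int g(u)\,\mathrm du.\tag{6}$$

To see this, extend $g$ by zero and replace it by its averages on the grid cubes of side $1/N$. The error tends to zero in $L^1$. The cubes with two equal coordinate indices have total volume $O(1/N)$, so they contribute $o(1)$. On every other cube in the simplex, $c(h,a;\varphi_N(u))$ has average $c(h,a)+o(1)$, uniformly. This proves (6).

Let $h^-$ be the history preceding $h$, let $a^-$ be the last action of $h$, and let $y^-$ be the record values present in $h^-$. Then $\sum_ac(h,a;y)=c(h^-,a^-;y^-)$. Integrate against a probability density and apply (6), using the marginal density on the right. This gives $\sum_ac(h,a)=c(h^-,a^-)$. For the empty history the sum is one.

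So there is a rank strategy that takes action $a$ at $h$ with probability $c(h,a)/\sum_{a'}c(h,a')$. It may be defined arbitrarily where the denominator vanishes and beyond time $n$. Now (6), with $g=g_h1_D$, is the required convergence. □

We can now prove the main result. Let $\check Q$ be the greatest convex function on $[0,\infty)$ that is at most $Q^*$ at the integers. The slopes from any point $(k,Q^*(k))$ to later points are negative and tend to zero, so their minimum is attained. Hence $\check Q$ is polygonal, has its vertices on the graph of $Q^*$, and decreases strictly from one to zero. Put

$$N^*=\check Q^{-1}(\delta).$$

There is a random integer $K\ge0$, with at most two possible values, such that $E[K]=N^*$ and $E[Q^*(K)]=\delta$.

**Proposition 6** *For all $\alpha\in(0,1]$, $\lambda>0$ and $\epsilon,\delta\in(0,1)$,*

$$\min_{\delta\text{-correct strategies}}\ \sup_{\rho\text{ continuous}}E[\tau]=N^*.$$

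*The minimum is attained by one run of length $K$ if $\lambda\ge\alpha$, and by $K$ runs of length one if $\lambda\le\alpha$. Moreover, a $\delta$-correct strategy that never uses more than $n$ evaluations exists if and only if $Q^*(n)\le\delta$.*

*Proof* The strategies described have failure probability $\delta$ and expected cost $N^*$, by Proposition 2.

Conversely, take a $\delta$-correct strategy with $s=\sup_\rho E[\tau]<\infty$. Fix $n$, and let $\tau'$ be the termination time of the rank strategy of Proposition 5. That proposition gives

$$E[\min(\tau',n)]\le s,\qquad P[\tau'\le n,\ W_{\tau'}>\eta]\le\delta.$$

By Propositions 1 and 4, the second inequality implies $E[Q^*(\tau');\tau'\le n]\le\delta$. Jensen's inequality now yields

$$\check Q(s)\le E[Q^*(\min(\tau',n))]\le\delta+Q^*(n).$$

Letting $n\to\infty$ gives $s\ge N^*$.

If $\tau\le n$ always, then $\tau'\le n$ almost surely, and so $Q^*(n)\le E[Q^*(\tau')]\le\delta$. If $Q^*(n)\le\delta$, the fixed budget $n$ suffices. □

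For example, let $\eta=0.01$, $\delta=0.001$ and $\zeta=2$. Then $Q_2(k)=0.99^k(1+0.01k)$, and the least sufficient fixed budget is 919 evaluations. A fixed number of runs of length 100 would need 2300.

The last result of this section bounds the cost of bringing several runs to the target. Its single-run statement is a case of the mean hitting time of hesitant adaptive search [4].

**Proposition 7** *Let $\zeta\ge1$. A single run reaches the target after $m+1$ evaluations on average. For any $\rho$ and any strategy that terminates almost surely, the number $H$ of runs that have reached the target at termination satisfies $E[\tau]\ge(m+1)E[H]$.*

*Proof* Put $F(u)=(\zeta-1)(1/u-1)$ for $u>\eta$, and $F(u)=m+1$ for $u\le\eta$. Then $F$ is bounded and nonnegative, and $F(1)=0$. For $u>\eta$, direct integration gives

$$\int_0^uF(v)\,\zeta v^{\zeta-1}u^{-\zeta}\,\mathrm dv=\frac\zeta u-(\zeta-1)=F(u)+\frac1u .$$

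So an evaluation raises the sum of $F$ over all runs by one on average if its run is new or outside the target, and by zero otherwise. Optional stopping at bounded times, followed by a passage to the limit, proves both claims. □

## 5 Certified multistart sequential search

The optimum of Sect. 4 relies on the power law and on the value of $\lambda$. It also relies on every run eventually reaching the target, whereas a real heuristic can be trapped. We now relax these assumptions.

A *search* is any random mechanism that supplies the successive best values of each run. Its runs may be dependent. For $\pi\in(0,1]$, call a search *$(\eta,\pi)$-regular* if each run receives a hidden label, good or bad, when it is opened, and the following hold conditionally on the whole past.

1. A new run is good with probability at least $\pi$.
2. When a good run outside the target is advanced, it obtains a record with probability at least $\eta$.

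Nothing is assumed about initial points, sizes of improvements or bad runs. HASPLID is $(\eta,1)$-regular for every $\lambda$. A strategy is *$(\delta,\pi)$-robust* if it fails with probability at most $\delta$ for every continuous $\rho$ and every $(\eta,\pi)$-regular search.

CMSS ends a run when there is enough evidence that its record probability has fallen below $\eta$. The evidence is a likelihood ratio with sequentially estimated parameters, in the manner of Robbins and Siegmund [14]. For a run with $j$ records in $k$ evaluations, let $\hat z(j,k)\ge0$ solve

$$\sum_{i=1}^{k-1}\frac z{z+i}=j-1,\tag{7}$$

with $\hat z=\infty$ if $j=k$. This is the maximum likelihood estimate of [17, Eq. (3)] for one run. We read $z/(z+k)$ as one when $z=\infty$.

```
CMSS(η, γ, R)
  repeat R times
    open a run;  j ← 1;  k ← 1;  M ← 1
    while M < 1/γ
      z ← max{1, ẑ(j,k)}
      q ← min{η, z/(z+k)}
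      advance the run;  k ← k+1
      if a record was obtained
        j ← j+1;  M ← M·q/η
      otherwise
        M ← M·(1−q)/(1−η)
  output the best point found
```

**Proposition 8** *If $\gamma\in(0,1)$ and $(1-\pi+\pi\gamma)^R\le\delta$, then CMSS$(\eta,\gamma,R)$ is $(\delta,\pi)$-robust. It ends any run, good or bad, whose proportion of records would tend to zero if the run continued forever.*

*Proof* In a good run, freeze $M$ after the evaluation at which the target is entered. Before then, the conditional record probability $b$ is at least $\eta$, and the next factor of $M$ has conditional mean

$$1+\frac{(b-\eta)(q-\eta)}{\eta(1-\eta)}\le1.$$

By Ville's inequality [15], a nonnegative supermartingale starting at one reaches $1/\gamma$ with probability at most $\gamma$. So each run, given the earlier ones, ends outside the target with probability at most $1-\pi+\pi\gamma$. This proves robustness.

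For the second claim, (7) gives $q\le j/k$. Since $z/(z+i)\le\frac12\sqrt{z/i}$, it also gives $j-1\le\sqrt{\hat zk}$. Hence $\max\{1,\hat z\}\ge j^2/(4k)$ and $q/\eta\ge j^2/(5k^2)$. If there are $J=o(n)$ records in $n$ evaluations, they lower $\ln M$ by at most

$$\sum_{j\le J}\ln(5n^2/j^2)\le J\ln(5e^2n^2/J^2)=o(n).$$

The other evaluations raise it by $-(1+o(1))\,n\ln(1-\eta)$, so $M$ reaches $1/\gamma$. □

## 6 Cost of CMSS

Throughout this section, $\zeta\ge1$ and $\eta\le1/2$, so that $m\ge\zeta$. Costs are measured on HASPLID$(\alpha,\lambda;\rho)$. The letter $C$ denotes an absolute constant, whose value may change between occurrences.

By Proposition 7, a run needs about $m$ evaluations to reach the target. We therefore study the *overrun* $(\tau-m)^+$, first for $\pi=1$. Let

$$\mathrm{kl}(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},$$

and define

$$\kappa(t)=\mathrm{kl}\left(\min\Bigl\{\frac\zeta{\zeta+t},\eta\Bigr\},\eta\right),\qquad I(s)=\int_m^{m+s}\kappa(t)\,\mathrm dt,\qquad T=I^{-1}.$$

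The function $\kappa$ vanishes on $[0,m]$ and then increases to $\kappa_\infty=-\ln(1-\eta)\le\ln2$. So $I$ is convex, $T$ is concave with $T(0)=0$, and

$$I((n-m)^+)-\ln2\le\sum_{k<n}\kappa(k)\le I((n-m)^+).\tag{8}$$

We use the standard bounds

$$\frac{(x-y)^2}{2\max\{x,y\}}\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{9}$$

With $v=\eta s/\zeta$ we have $\kappa(m+s)=\mathrm{kl}(\eta/(1+v),\eta)$, and (9) gives

$$\tfrac18\eta\min\{v,1\}^2\le\kappa(m+s)\le2\eta\min\{v,1\}^2.\tag{10}$$

Uniformly in $\eta$, this quantity is asymptotic to $\eta v^2/(2(1-\eta))$ as $v\to0$, and to $\kappa_\infty$ as $v\to\infty$. Integrating and inverting, we find that $T(L)$ is within absolute constant factors of $(\zeta^{2/3}L^{1/3}+L)/\eta$, and that

$$T(L)\sim\frac{(6(1-\eta)\zeta^2L)^{1/3}}{\eta}\quad(L/\zeta\to0),\qquad T(L)\sim\frac L{\kappa_\infty}\quad(L/\zeta\to\infty).\tag{11}$$

**Proposition 9** *Let $\zeta\ge1$ and $\eta\le1/2$. For every continuous $\rho$, CMSS$(\eta,\delta,1)$ satisfies*

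$$E[(\tau-m)^+]\le T\bigl(L+C\ln(2+L)\bigr).$$

*Proof* Let $\hat z_k$, $q_k$ and $M_k$ be the quantities computed after $k$ evaluations. Put $\theta_k=\zeta k/m\le k$ and $z_k=\min\{\theta_k,\max\{1,\hat z_k\}\}$, so that $q_k=z_k/(z_k+k)$. By (5), the next increment of $\ln M_k$ has conditional mean

$$\mathrm{kl}(b_k,\eta)-\mathrm{kl}(b_k,q_k)=\kappa(k)-r_k,$$

which defines the loss $r_k$ due to estimation. We have $r_k=0$ if $z_k=\theta_k\le\zeta$, and in particular $r_1=0$. In general, $\ln x\le x-1$ gives

$$0\le r_k\le\mathrm{kl}(b_k,q_k)=b_k\ln\frac\zeta{z_k}+\ln\frac{z_k+k}{\zeta+k}\le\frac{(z_k-\zeta)^2}{kz_k}.\tag{12}$$

We first bound the tails of $\hat z_k$. Let $k\ge2$ and $0<z\le k$, and put $\bar z=\max\{z,\zeta\}$. Consider the event $\hat z_k\ge z$ if $z>\zeta$, or $\hat z_k\le z$ if $z<\zeta$. The log-likelihood ratio of $z$ against $\zeta$ is affine in the record count. By (7), on this event it is at least its mean under $z$, which is $\sum_{i=1}^{k-1}\mathrm{kl}(z/(z+i),b_i)$.

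At least $k/3$ of these terms have $i\ge k/2$. By (9), each such term is at least

$$\frac{i^2(z-\zeta)^2}{2\bar z(\bar z+i)(\min\{z,\zeta\}+i)^2}\ge\frac{(z-\zeta)^2}{18\bar z(\bar z+k)}.$$

Markov's inequality for the likelihood ratio therefore bounds the probability of the event by

$$\exp\left(-\frac{k(z-\zeta)^2}{54\,\bar z(\bar z+k)}\right).\tag{13}$$

Suppose $2\le k<m/2$. Then $r_k>0$ requires $\max\{1,\hat z_k\}<\theta_k<\zeta/2$. By (13), this has probability at most $e^{-kb_k/216}$. On this event $q_k\ge1/(k+1)$, so $r_k\le b_k\ln(\eta/q_k)\le\eta kb_k$. Since $b_k\ge\eta$, it follows that $E[r_k]\le C\eta e^{-\eta k/432}$. These bounds sum to at most $C$.

Suppose $k\ge\max\{2,m/2\}$, so that $\zeta\le2k$. Put $Z=\zeta$ if $z_k=\theta_k\le\zeta$, and $Z=z_k$ otherwise. Then $Z\ge1$, and (12) gives $r_k\le(Z-\zeta)^2/(kZ)$. For $x>0$, the event $Z\ge\zeta+x$ requires $\zeta+x\le k$ and $\hat z_k\ge\zeta+x$. The event $Z\le\zeta-x$ requires $\hat z_k\le\min\{\zeta-x,\theta_k\}$. Hence (13) gives

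$$P[|Z-\zeta|\ge x]\le2\exp\left(-\frac{x^2}{162(\zeta+x)}\right).$$

Thus $E[(Z-\zeta)^4]\le C\zeta^2$. Splitting according to whether $Z\ge\zeta/2$, we obtain

$$E[r_k^2]\le k^{-2}\left(4\zeta^{-2}E[(Z-\zeta)^4]+2\zeta^4e^{-\zeta/972}\right)\le Ck^{-2}.$$

Now let $\sigma=\min(\tau,n)$ and $s=E[(\sigma-m)^+]$. Since $P[\sigma>k]\le(m+s)/k$, the Cauchy–Schwarz inequality gives

$$E\sum_{k<\sigma}r_k\le C+C\sum_{k\ge m/2}\frac1k\min\left\{1,\sqrt{\frac{m+s}k}\right\}\le C+C\ln(1+s/m).$$

Every factor of $M$ is at most two, so $\ln M_\sigma\le L+\ln2$. Also $E[\ln M_\sigma]=E\sum_{1\le k<\sigma}(\kappa(k)-r_k)$. By (8) and Jensen's inequality,

$$I(s)\le L+C+C\ln(1+s/m).$$

With $v=\eta s/\zeta$, we have $s/m\le2v$, and (10) gives $I(s)\ge(v-1)/8$. Hence $v\le C(1+L)$, and so $I(s)\le L+C\ln(2+L)$. Let $n\to\infty$. □

The matching lower bound uses a change of measure of the kind familiar in sequential detection [8]. Proposition 4 lets us apply it to strategies with many runs.

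**Proposition 10** *Let $\zeta\ge1$ and $\eta\le1/2$. Every $(\delta,1)$-robust strategy, even one designed for the true $\lambda$, satisfies*

$$\sup_\rho E[(\tau-m)^+]\ge(1-CL^{-1/3})\,T(L).$$

*Proof* We may assume $L\ge8$. Put $L'=L-L^{2/3}$ and $n=\lfloor m+T(L')\rfloor$. Take the rank strategy of Proposition 5, with termination time $\tau'$. Let $P$ be the law of its history on HASPLID, up to and including its decision at time $\min(\tau',n)$.

Suppose an existing run is advanced after a rank history $h$ of $t$ evaluations. The conditional record probability $b$ is the mean level of that run given $h$. By (2), it does not depend on the rank strategy. By Proposition 4, $b\ge\zeta/(\zeta+t)$.

Construct a second search in which this probability is replaced by $\max\{b,\eta\}$. Given that a record occurs, or that a run is opened, the rank of the new record has the same conditional law as under HASPLID. Its level is drawn uniformly from the corresponding gap between the earlier levels within $(\eta,1)$.

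This search has densities, is $(\eta,1)$-regular for every $\rho_N$, and never enters the target. If $P'$ is the resulting law of the history, robustness and Proposition 5 give $P'[\tau'\le n]\le\delta$.

Write $\ln(\mathrm dP/\mathrm dP')=\sum_{t<n}X_t$. The increment $X_t$ vanishes unless a run with $b<\eta$ is advanced. In that case it equals $\ln(b/\eta)$ or $\ln((1-b)/(1-\eta))$. So $X_t\le\ln2$, and under $P$,

$$E[X_t\mid h]\le\kappa(t),\qquad E[e^{-X_t}\mid h]=1.$$

Since $x^2\le4(e^{-x}-1+x)$ for $x\le\ln2$, we also have $E[X_t^2\mid h]\le4\kappa(t)$. By (8), $\sum_tX_t$ is at most $L'$ plus a centered martingale of variance at most $4L$.

Split the event $\{\tau'\le n\}$ according to whether $\sum_tX_t\le L-\frac12L^{2/3}$. Chebyshev's inequality gives

$$P[\tau'\le n]\le\delta e^{L-L^{2/3}/2}+16L^{-1/3}\le CL^{-1/3}.$$

By Proposition 5, the probability of $\{\tau\le n\}$ under $\rho_N$ converges to the left side. On $\{\tau>n\}$, concavity of $T$ gives $\tau-m\ge T(L')\ge(1-L^{-1/3})T(L)$. □

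Propositions 8–10 show that the minimax expected overrun of $(\delta,1)$-robust strategies is $(1+O(L^{-1/3}))T(L)$ as $\delta\to0$, uniformly in $\zeta\ge1$ and $\eta\le1/2$. CMSS attains it without knowing $\lambda$. We next compare its total cost with that of the best strategy that trusts the model.

**Proposition 11** *Let $\zeta\ge1$ and $\eta,\delta\le1/2$. Then $N^*$ is within absolute constant factors of $(\zeta+L)/\eta$, and CMSS$(\eta,\delta,1)$ satisfies*

$$N^*\le E[\tau]\le CN^*.$$

*If $\delta\to0$ and $L/\zeta$ tends to zero or to infinity, then $E[\tau]/N^*\to1$.*

*Proof* CMSS$(\eta,\delta,1)$ is $\delta$-correct and its cost does not depend on $\rho$, so $E[\tau]\ge N^*$. Proposition 7, applied to the optimal strategy, gives $N^*\ge(1-\delta)(m+1)\ge\zeta/(4\eta)$. Since $Q_\zeta(k)\ge Q_1(k)=(1-\eta)^k$, Jensen's inequality gives $N^*\ge L/\kappa_\infty\ge L/(2\eta)$.

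On the other hand, Proposition 9 gives

$$E[\tau]\le m+T(L+C\ln(2+L))\le C(\zeta+L)/\eta.$$

By (11), the middle expression is asymptotic to $m$ in the first limiting regime and to $L/\kappa_\infty$ in the second. These match the two lower bounds. □

When runs may be trapped, restarts are needed even for $\zeta\ge1$. Our last result determines the cost of this protection, to within about one run when $\zeta$ is large.

**Proposition 12** *Let $\zeta\ge1$, $\eta\le1/2$ and $\pi\in(0,1)$, and put $R_0=\ln\delta/\ln(1-\pi)$. If the support of $\rho$ is bounded below, every $(\delta,\pi)$-robust strategy satisfies*

$$E[\tau]\ge R_0(m+1).$$

*With $R=\lfloor R_0\rfloor+1$ and $\gamma=(\delta^{1/R}-1+\pi)/\pi$, CMSS$(\eta,\gamma,R)$ is $(\delta,\pi)$-robust and satisfies*

$$E[\tau]\le Rm\bigl(1+O(\zeta^{-1/3})\bigr),$$

*where the implied constant depends only on $\delta$ and $\pi$.*

*Proof* We have $\gamma\in(0,1)$, so the claims about CMSS follow from Propositions 8 and 9 and the order of $T$.

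For the lower bound, assume $E[\tau]<\infty$, and let $H$ be as in Proposition 7. Label the HASPLID runs good independently with probability $\pi$. Modify each good run so that, once it has reached the target of $\rho$, it improves at every iteration.

Let $\rho'=\epsilon\nu+(1-\epsilon)\rho$, where $\nu$ is a continuous law lying below the support of $\rho$. Relative to $\rho'$, the modified search is $(\eta,\pi)$-regular and almost surely never enters the target. If none of the $H$ runs is good, the strategy sees the same values in both searches, so it terminates and fails in the modified one. Hence

$$\delta\ge E[(1-\pi)^H]\ge(1-\pi)^{E[H]}.$$

Thus $E[H]\ge R_0$, and Proposition 7 completes the proof. □

## 7 Conclusion

For HASPLID with known parameters, the conditional failure probability of a record strategy is determined by its run lengths. The minimax stopping and restarting problem has an exact solution, and comparing values across runs does not improve it. CMSS keeps a confidence guarantee without the power law or the value of $\lambda$. For $\lambda\ge\alpha$ and $\epsilon^\alpha,\delta\le1/2$, its single-run version costs at most a constant factor more than the optimum on HASPLID.

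The guarantees still require the user to supply $\eta$, and also $\pi$ if runs can be trapped. Our cost results are statements about HASPLID, and we report no experiments with particular heuristics. We have not determined the optimal cost when the power law is trusted but $\lambda$ is unknown, although Proposition 3(b) gives a valid test for that case.

## References

1. Bae, J.: Allocating restarts across instances: the no-information ceiling and the value of knowing the optimum. arXiv:2612.07517 (2026)
2. Betrò, B., Schoen, F.: Sequential stopping rules for the multistart algorithm in global optimisation. Math. Program. **38**, 271–286 (1987)
3. Boender, C.G.E., Rinnooy Kan, A.H.G.: Bayesian stopping rules for multistart global optimization methods. Math. Program. **37**, 59–80 (1987)
4. Bulger, D.W., Wood, G.R.: Hesitant adaptive search for global optimisation. Math. Program. **81**, 89–102 (1998)
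5. Gravin, N., Sun, E., Tang, Z.G.: Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418 (2022)
6. Griffiths, R.C., Spanò, D.: Record indices and age-ordered frequencies in exchangeable Gibbs partitions. Electron. J. Probab. **12**, 1101–1130 (2007)
7. Kontoyiannis, I., Meyn, S.: Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196 (2026)
8. Lai, T.L.: Information bounds and quick detection of parameter changes in stochastic systems. IEEE Trans. Inf. Theory **44**, 2917–2929 (1998)
9. Luby, M., Sinclair, A., Zuckerman, D.: Optimal speedup of Las Vegas algorithms. Inf. Process. Lett. **47**, 173–180 (1993)
10. Moran, S., Snir, M., Manber, U.: Applications of Ramsey's theorem to decision tree complexity. J. ACM **32**, 938–949 (1985)
11. Pitman, J.: Combinatorial Stochastic Processes. Lecture Notes in Mathematics 1875. Springer, Berlin (2006)
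12. Rele, R., Zabinsky, Z., Pedrielli, G., Aravkin, A.: A stochastic record-value approach to global simulation optimization. arXiv:2407.13576 (2024)
13. Robbins, H.: Statistical methods related to the law of the iterated logarithm. Ann. Math. Stat. **41**, 1397–1409 (1970)
14. Robbins, H., Siegmund, D.: The expected sample size of some tests of power one. Ann. Stat. **2**, 415–436 (1974)
15. Ville, J.: Étude critique de la notion de collectif. Gauthier-Villars, Paris (1939)
16. Wood, G.R., Zabinsky, Z.B., Kristinsdóttir, B.P.: Hesitant adaptive search: the distribution of the number of iterations to convergence. Math. Program. **89**, 479–486 (2001)
17. Zabinsky, Z.B., Bulger, D., Khompatraporn, C.: Stopping and restarting strategy for stochastic sequential search in global optimization. J. Glob. Optim. **46**, 273–286 (2010)
18. Zabinsky, Z.B., Smith, R.L.: Pure adaptive search in global optimization. Math. Program. **53**, 323–338 (1992)
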